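# HIDDEN CONVEXITY OF SQP-TYPE SUBPROBLEMS FOR NONLINEAR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact second derivatives, the subproblems of SQP-type methods for nonlinear semidefinite programming (SDP) can be nonconvex, and bounded positive definite Hessian approximations can destroy superlinear convergence. We show that a feasible Taylor subproblem of fixed order $p\ge2$ with a small trust region is solved globally by one explicit linear SDP of polynomial size. This holds uniformly near any compact set of nondegenerate feasible points, provided that each KKT point in it either satisfies the strong second-order sufficient condition or is a strictly complementary saddle point with a simple, negative least curvature. These assumptions are generic. At a nondegenerate point satisfying the second-order sufficient condition with $\sigma$-term, the strong condition is also necessary for exactness that is stable under perturbations. When the assumptions hold on a compact level set, we obtain a method that solves only linear SDPs and converges from a feasible point to a strict local minimizer with Q-order at least $p$. It terminates finitely if, in addition, the data are polynomials of degree at most $p$, as for bilinear matrix inequalities.

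**Key words.** Nonlinear semidefinite programming, SQP-type method, trust region, hidden convexity, moment relaxation, superlinear convergence.

## 1. Introduction

This paper is concerned with the nonlinear SDP problem

$$\min_{x\in\mathcal R^n}\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad G(x)\succeq0, \tag{1}$$

where $f:\mathcal R^n\to\mathcal R$, $h:\mathcal R^n\to\mathcal R^l$ and $G:\mathcal R^n\to\mathcal S^m$ are infinitely differentiable. Here $\mathcal S^m$ is the space of symmetric matrices of order $m$, with the trace inner product and its norm. The feasible set is denoted by $\Omega$. Several matrix constraints, and scalar inequalities in particular, are covered by reading $\mathcal S^m$ as a space of block diagonal matrices and working block by block.

The sequential semidefinite programming (SSDP) method ([5, 8]) computes its step at $x_k$ from

$$\min_d\ \nabla f(x_k)^Td+\tfrac12d^TW_kd\quad\text{s.t.}\quad h(x_k)+Dh(x_k)d=0,\quad G(x_k)+DG(x_k)d\succeq0. \tag{2}$$

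If $W_k$ is the Hessian of the Lagrangian, the method converges quadratically under standard assumptions ([27]). However, the second-order conditions for (1) contain a $\sigma$-term, which represents the curvature of the cone. The Hessian itself may therefore be negative definite at a regular minimizer. Diehl et al. ([6]) showed that every bounded positive definite choice of $W_k$ may then give only linear convergence. Thus one seems to have to choose between tractable subproblems and fast convergence.

Fu and Chen ([10]) characterized superlinear convergence of the primal sequence. Following Dorsch et al. ([7]), they also replaced $G$ by a Schur complement, which moves the $\sigma$-term into the Hessian. Their reduced method is local and conceptual, since it requires the rank of $G$ at the solution. Newton-type methods for the KKT equation ([2, 9]) avoid (2) altogether, but that equation does not distinguish minimizers from saddle points.

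In unconstrained optimization this difficulty does not arise, because a nonconvex quadratic function can be minimized globally over a ball by convex duality ([17]). With constraints, the trust-region subproblem contains the copositivity test and is NP-hard for every radius ([18]). We show that, for a generic problem (1), all subproblems of sufficiently small radius nevertheless have hidden convexity. The convex problem that solves them is a moment relaxation ([11, 15, 22]) of fixed order, which is two for quadratic models. Our results are as follows.

* The relaxation is exact for all feasible subproblems of small radius near a compact set of feasible points satisfying Assumption A below, and a global minimizer can be read from any of its solutions (Theorem 3.3 and Corollary 3.4). The assumption admits nonstationary points, strongly regular minimizers, and nondegenerate, strictly complementary saddle points with a simple, negative least curvature. Generically it holds on all of $\Omega$ (Theorem 4.1).
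* Under nondegeneracy and the second-order sufficient condition with $\sigma$-term, stable exactness is equivalent to the strong second-order sufficient condition of Sun ([24]). Raising the order of the relaxation does not change this (Theorem 4.2).
* Near a strongly regular minimizer, the exact-Hessian SSDP step is given by one linear SDP (Theorem 5.1). If nondegeneracy and Assumption A hold on a compact level set, a method with Taylor models of order $p$ converges from a feasible point to a strict local minimizer with Q-order at least $p$. It terminates finitely for polynomial data of degree at most $p$ (Theorem 5.4). It uses no multiplier estimate, penalty parameter or rank information.

The closest earlier results are of two kinds. The first relies on a dominant convex term. Polyak ([20]) proved that small-ball problems have no duality gap around regular nonstationary points. Kheirandishfard et al. ([13]) obtained exact relaxations of bilinear matrix inequalities with a large proximal penalty. Cartis and Zhu ([4]) gave sum-of-squares certificates for sufficiently regularized polynomials, and for trust-region models in which the multiplier of the ball plays that role. Regularized convex Taylor models also underlie the higher-order Newton methods in [1, 25]. Near a KKT point of (1), the multiplier of the ball can stay bounded or vanish, and this mechanism is lost.

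The second kind is finite convergence of the moment hierarchy. Nie ([19]) and, for matrix constraints, Huang and Nie ([12]) proved it under an Archimedean condition together with nondegeneracy, strict complementarity and second-order sufficiency at all minimizers. These theorems do not bound the order. Here the order is fixed, and the subproblems themselves may violate each of the last three conditions. The price is a radius threshold that depends on the problem and is not estimated. To our knowledge, the uniform exactness theorem is new even for nonlinear programming.

Section 2 introduces the relaxation and a convexification lemma. Section 3 treats saddle points and proves the main theorem. Section 4 shows that the assumptions are generic and examines their necessity. Section 5 analyzes the algorithms, and Section 6 concludes.

## 2. A convex relaxation of the subproblem

Let $L(x,\alpha,\mu,Y)=\alpha f(x)-\mu^Th(x)-\langle Y,G(x)\rangle$. A *Fritz John multiplier* at $x\in\Omega$ is a nonzero triple $(\alpha,\mu,Y)$ with

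$$\nabla_xL(x,\alpha,\mu,Y)=0,\quad \alpha\ge0,\quad Y\succeq0,\quad YG(x)=0. \tag{3}$$

If $\alpha=1$, then $x$ is a KKT point and we omit $\alpha$. Let $\Pi$ be the orthogonal projector onto $\operatorname{Ker}G(x)$, and let $\dagger$ denote the Moore–Penrose inverse. With a multiplier we associate the quadratic form and the subspace

$$Q(e)=e^T\nabla^2_{xx}L\,e+2\langle Y,(DG(x)e)G(x)^\dagger(DG(x)e)\rangle, \tag{4}$$

$$T=\{e\in\mathcal R^n\mid Dh(x)e=0,\ \Pi(DG(x)e)Y=0\}. \tag{5}$$

The last term of (4) is the $\sigma$-term. At a KKT point, $T$ contains the critical cone. The two coincide under *strict complementarity*, that is, when $\operatorname{rank}G(x)+\operatorname{rank}Y=m$. The second-order sufficient condition with $\sigma$-term (SOSC) requires $Q$ to be positive on the nonzero vectors of the critical cone. It implies quadratic growth of $f$ on $\Omega$ near $x$ ([3]). The *strong* SOSC requires $Q$ to be positive definite on $T$.

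The point $x$ is *nondegenerate* if $e\mapsto(Dh(x)e,\Pi(DG(x)e)\Pi)$ maps onto $\mathcal R^l\times\Pi\mathcal S^m\Pi$. In that case Robinson's constraint qualification holds, and the Fritz John multipliers, if any, are the positive multiples of a single KKT multiplier.

**Assumption A** (at a feasible point $x$). One of the following holds.

**A1** For every Fritz John multiplier at $x$, the form $Q$ is positive definite on $T$.

**A2** The point $x$ is a nondegenerate, strictly complementary KKT point, and the least eigenvalue of $Q$ on $T$ is negative and simple.

Condition A1 holds vacuously if there is no multiplier. It also holds at nondegenerate KKT points satisfying the strong SOSC.

Fix $p\ge2$. A *model* $P$ is a triple of data as in (1) consisting of polynomials in $d$ of degree at most $p$. We measure models by a norm on their coefficients and, where no confusion can arise, write $P=(f,h,G)$. Examples are the data of (2) and the Taylor expansion $P^x$ of order $p$ of the data of (1) at $x$. Assumption A holds at $x$ if and only if it holds for $P^x$ at the origin.

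For $0<\Delta\le1$, the subproblem of $P$ is

$$\min_d\ f(d)\quad\text{s.t.}\quad h(d)=0,\quad G(d)\succeq0,\quad w(d):=\Delta^2-\|d\|^2\ge0. \tag{6}$$

Its feasible set is $\mathcal F$ and its optimal value is $f^{\min}$. A minimizer of (6) always means a global one.

Put $t=\lceil p/2\rceil+1$. The unknown of the relaxation is a linear functional $\varphi$ on the polynomials of degree at most $2t$:

$$\begin{array}{ll}
\min\limits_\varphi&\varphi(f)\\
\text{s.t.}&\varphi(1)=1,\quad \varphi(g^2)\ge0\ \ (\deg g\le t),\quad \varphi(wg^2)\ge0\ \ (\deg g\le t-1),\\
&\varphi(\mu^Th)=0,\quad\varphi(v^TGv)\ge0\quad\text{for all affine }\mu:\mathcal R^n\to\mathcal R^l,\ v:\mathcal R^n\to\mathcal R^m.
\end{array} \tag{7}$$

This is a linear SDP whose size is polynomial in $n,l,m$ for fixed $p$. For $p=2$, its matrix inequalities have orders $(n+1)(n+2)/2$, $n+1$ and $m(n+1)$. Evaluation at any point of $\mathcal F$ is feasible for (7).

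We call (7) *exact* if its value is $f^{\min}$ and every solution agrees, on polynomials of degree at most two, with one of the following:

* evaluation at a minimizer of (6);
* a probability measure on two minimizers of (6) that lie on the sphere $\|d\|=\Delta$.

A minimizer is then read off from the mean $\bar d=\varphi(d)$ and the covariance $\varphi(dd^T)-\bar d\bar d^T$. If the covariance vanishes, take $\bar d$. Otherwise it has rank one, and the line through $\bar d$ along its range meets the sphere in two minimizers.

For feasible $\varphi$, the expression $|g|_\varphi=\varphi(g^2)^{1/2}$ is a seminorm on the polynomials of degree at most $t$.

**Lemma 2.1.** *Let $\varphi$ be feasible for (7). Let $g,g',A$ be polynomials with $\deg g\le i\le t$, $\deg g'\le i'\le t$ and $\deg A\le 2t-i-i'$. Then*

$$|\varphi(Agg')-A(0)\varphi(gg')|\le\Delta\|A\|_1|g|_\varphi|g'|_\varphi, \tag{8}$$

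*where $\|A\|_1$ is the sum of the absolute values of the coefficients. The feasible set of (7) is compact. If $\varphi(\|d-a\|^2)=0$, then $\varphi$ is evaluation at $a$.*

*Proof.* If $\deg g\le t-1$, then $\varphi(d_k^2g^2)\le\varphi(\|d\|^2g^2)\le\Delta^2\varphi(g^2)$ for each coordinate $d_k$. Write a monomial of $A$ as $\pi\pi'$ with $\deg\pi\le t-i$ and $\deg\pi'\le t-i'$. By the Cauchy–Schwarz inequality,

$$|\varphi(\pi\pi'gg')|\le|\pi g|_\varphi|\pi'g'|_\varphi\le\Delta^{\deg\pi\pi'}|g|_\varphi|g'|_\varphi.$$

Summing over the nonconstant monomials gives (8). The case $g=g'=1$ gives compactness. For the last claim, write any polynomial of degree at most $2t$ as $g(a)+\nabla g(a)^T(d-a)+(d-a)^TA(d)(d-a)$, and apply (8) and the Cauchy–Schwarz inequality. $\square$

Every minimizer $a$ of (6) satisfies the Fritz John conditions ([3], Section 3.1)

$$\nabla_dL(a,\alpha,\mu,Y)+2\nu a=0,\quad\alpha,\nu\ge0,\quad Y\succeq0,\quad YG(a)=0,\quad\nu w(a)=0, \tag{9}$$

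with $(\alpha,\mu,Y,\nu)\ne0$. In fact $(\alpha,\mu,Y)\ne0$, since otherwise $a=0$ and $\|a\|=\Delta$.

Fix a model $\bar P=(\bar f,\bar h,\bar G)$ for which the origin is feasible, and let $\Pi$ refer to $\bar G(0)$. The relaxation detects the $\sigma$-term because its multipliers may depend on $d$. For $c\ge0$, put

$$K=\bar G(0)^\dagger+c\Pi,\qquad N(e)=K\,(D\bar G(0)e).$$

For a Fritz John multiplier $(\bar\alpha,\bar\mu,\bar Y)$ at the origin, consider

$$\bar R_c(d)=\bar\alpha(\bar f(d)-\bar f(0))-(\bar\mu-cD\bar h(0)d)^T\bar h(d)-\langle(I-N(d))\bar Y(I-N(d))^T,\bar G(d)\rangle.$$

Since $2K-K\bar G(0)K=\bar G(0)^\dagger+2c\Pi$, collecting the terms of degree two gives

$$\tfrac12e^T\nabla^2\bar R_c(0)e=\tfrac12Q(e)+c\|D\bar h(0)e\|^2+2c\|\Pi(D\bar G(0)e)\bar Y^{1/2}\|^2. \tag{10}$$

For $c>0$, the last two terms vanish together exactly on $T$. Finsler's lemma therefore gives the following fact.

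**(F)** *If $V$ is a subspace and $\frac12Q+\nu\|\cdot\|^2$ is positive definite on $T\cap V$, then $\frac12\nabla^2\bar R_c(0)+\nu I$ is positive definite on $V$ for large $c$.*

For $c=0$, the factor $I-N(d)$ linearizes, on $\operatorname{Ker}\bar G(0)$, the congruence that produces the Schur complement in [7, 10]. The terms in $c$ act as in the convexification by augmented Lagrangians ([21, 26]).

**Lemma 2.2.** *Let $P_j\to\bar P$ and $\Delta_j\to0$. Let $a_j\in\mathcal F_j$ satisfy (9) with $(\alpha_j,\mu_j,Y_j)\to(\bar\alpha,\bar\mu,\bar Y)\neq0$ and $\nu_j\to\bar\nu\in[0,\infty]$. Suppose that $\bar\nu=\infty$, or that $\frac12Q+\bar\nu\|\cdot\|^2$ is positive definite on $T$ for the limiting multiplier. Then, for large $j$, evaluation at $a_j$ is the only solution of (7). In particular, (7) is exact.*

*Proof.* If $\bar\nu<\infty$, then $\nu_ja_j\to0$, so the limit is a Fritz John multiplier of $\bar P$ at the origin. In this case choose $c$ by (F) with $V=\mathcal R^n$. If $\bar\nu=\infty$, take $c=0$. Define

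$$F_j(d)=(I-N(d-a_j))Y_j^{1/2},\qquad\mu_j(d)=\mu_j-cD\bar h(0)(d-a_j),$$

$$R_j=\alpha_j(f_j-f_j(a_j))-\mu_j(d)^Th_j-\operatorname{tr}(F_j^TG_jF_j)-\nu_jw_j.$$

The degree of $R_j$ is at most $p+2\le2t$. Since $h_j(a_j)=0$ and $G_j(a_j)F_j(a_j)=0$, condition (9) shows that $R_j$ and $\nabla R_j$ vanish at $a_j$. Taylor's formula gives

$$R_j=(d-a_j)^T(A_j(d)+\nu_jI)(d-a_j),$$

where the matrix polynomials $A_j$ have degree at most $2t-2$ and bounded coefficients. If $\bar\nu<\infty$, then $A_j(0)\to\frac12\nabla^2\bar R_c(0)$. In both cases, $A_j(0)+\nu_jI$ is uniformly positive definite for large $j$.

By (8), there is $\theta>0$ such that, for large $j$ and all feasible $\varphi$,

$$\alpha_j(\varphi(f_j)-f_j(a_j))\ge\varphi(R_j)\ge\theta\varphi(\|d-a_j\|^2).$$

For a solution $\varphi$ the left side is nonpositive, and Lemma 2.1 applies. $\square$

**Example 2.3.** The following concave problem over a disc is of the kind used in [6]:

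$$f(d)=4d_2-\|d\|^2,\qquad G(d)=\begin{pmatrix}2-d_2&d_1\\d_1&d_2\end{pmatrix}.$$

The minimizer is $0$, and the Hessian of the Lagrangian is $-2I$. The usual first-order relaxation, with $t=1$ and constant $v$, is not exact for any radius, because it admits $\varphi(d)=0$ and $\varphi(\|d\|^2)=\Delta^2$. With $v=(-d_1/2,\,1-d_2/4)^T$, however,

$$f=4v^TGv+\|d\|^2-d_2^3/4.$$

Hence every feasible point of (7) satisfies $\varphi(f)\ge\frac34\varphi(\|d\|^2)$, and (7) is exact.

## 3. Exactness of the relaxation

Near a saddle point the subproblem may have two minimizers, which may merge into a degenerate one. Lemma 2.2 cannot cover this situation. We analyze it through the reduced problem of [7, 10].

Choose an orthonormal basis in which $\bar G(0)=\operatorname{Diag}(\bar G_{11},0)$, where $\bar G_{11}\succ0$ has order $r$. For $(P,d)$ near $(\bar P,0)$, partition $G$ accordingly and set

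$$E=\begin{pmatrix}-G_{11}^{-1}G_{12}\\ I\end{pmatrix},\qquad S=E^TGE,\qquad\Gamma=(h,S),\qquad\mathcal M=\{d\mid\Gamma(d)=0\}.$$

These maps are smooth in $(P,d)$. On $\mathcal M$ we have $G\succeq0$, and the columns of $E$ span $\operatorname{Ker}G$. With $G^-=\operatorname{Diag}(G_{11}^{-1},0)$ and $\dot G=DG\,e$, differentiation gives $DE\,e=-G^-\dot GE$ and

$$DS\,e=E^T\dot GE,\qquad D^2S[e,e]=E^T\big(D^2G[e,e]-2\dot GG^-\dot G\big)E. \tag{11}$$

Nondegeneracy at a point of $\mathcal M$ means that $D\Gamma$ is onto. A KKT multiplier at such a point has the form $Y=E\tilde YE^T$. Put $\lambda=(\mu,\tilde Y)$ and $\tilde L=f-\langle\lambda,\Gamma\rangle$. Then

$$e^T\nabla^2\tilde L\,e=Q(e)\quad\text{if }D\Gamma\,e=0\text{, or if }G_{12}=0\text{ at the point.} \tag{12}$$

Indeed, in the first case the columns of $\dot GE$ lie in the range of $G$, and $GG^-G=G$. In the second case $G^-=G^\dagger$.

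In the next two lemmas, $\bar P$ satisfies A2 at the origin. Thus $T=\operatorname{Ker}D\bar\Gamma(0)$, and the matrix part of the reduced multiplier $\bar\lambda$ is positive definite. We write the least eigenvalue of $Q$ on $T$ as $-2\kappa$, where $\kappa>0$.

**Lemma 3.1.** *Let $P_j\to\bar P$ and $\Delta_j\to0$, and let $a_j$ be minimizers of (6). Along a subsequence, one of the following holds.*

(i) *Evaluation at $a_j$ is the only solution of (7).*

(ii) *We have $a_j\in\mathcal M_j$ and $\|a_j\|=\Delta_j$, and there are $(\lambda_j,\nu_j)\to(\bar\lambda,\kappa)$ with*

$$\nabla f_j(a_j)-D\Gamma_j(a_j)^*\lambda_j+2\nu_ja_j=0. \tag{13}$$

*Moreover,*

$$s_j:=\inf_{d\in\mathcal F_j\setminus\{a_j\}}\frac{f_j(d)-f_j(a_j)}{\|d-a_j\|^2}\to0.$$

*Proof.* We pass to subsequences as needed. Normalize $\|(\alpha_j,\mu_j,Y_j)\|=1$ in (9), and assume that these triples converge. If $\nu_j\to\infty$, Lemma 2.2 gives (i). Otherwise the limit is a Fritz John multiplier at the origin. By nondegeneracy we can rescale so that $\alpha_j=1$, $(\mu_j,Y_j)\to(\bar\mu,\bar Y)$ and $\nu_j\to\bar\nu<\infty$. If $\bar\nu>\kappa$, Lemma 2.2 again gives (i). So assume $\bar\nu\le\kappa$.

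For large $j$, we have $\operatorname{rank}Y_j\ge m-r$ and $\operatorname{rank}G_j(a_j)\ge r$. Complementarity forces $a_j\in\mathcal M_j$ and $Y_j=E_j(a_j)\tilde Y_jE_j(a_j)^T$. Hence (13) holds with $\lambda_j\to\bar\lambda$.

Suppose first that $\|a_j\|=\Delta_j$ and $a_j$ is normal to $\mathcal M_j$. Then $a_j=D\Gamma_j(a_j)^*\xi_j$ with $\xi_j\to0$. The pair $(\lambda_j+2(\kappa+1)\xi_j,\ \nu_j+\kappa+1)$ also satisfies (13), and its matrix part is positive definite. It therefore defines multipliers in (9) to which Lemma 2.2 applies. This gives (i).

Otherwise, let $\bar u\in T$ be a unit eigenvector for $-2\kappa$. Choose unit vectors $u_j$ tangent to $\mathcal M_j$ at $a_j$ with $\operatorname{dist}(u_j,\{\pm\bar u\})\to0$. If $\|a_j\|=\Delta_j$, we can also arrange $u_j^Ta_j<0$, since $a_j$ is not normal. The implicit function theorem gives curves $\psi_j(s)=a_j+su_j+O(s^2)$ in $\mathcal M_j$, uniformly in $j$.

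If $a_j$ is on the sphere, then $\psi_j$ first enters the open ball, whereas $\|\psi_j(3\Delta_j)\|>\Delta_j$. Let $b_j=\psi_j(s)$, with $0<s<3\Delta_j$, be a point of the sphere. If $a_j$ is inside the ball, take $s\in(0,\Delta_j)$ so small that $b_j=\psi_j(s)$ is inside too. In both cases $b_j\in\mathcal F_j\setminus\{a_j\}$ and $\nu_jw_j(b_j)=0$.

Expand $f_j-\langle\lambda_j,\Gamma_j\rangle-\nu_jw_j$ at $a_j$. By (12) and (13),

$$0\le f_j(b_j)-f_j(a_j)=(\bar\nu-\kappa+o(1))\|b_j-a_j\|^2.$$

Thus $\bar\nu=\kappa$ and $s_j\to0$. Finally, $\nu_j>0$ implies $\|a_j\|=\Delta_j$. $\square$

Two distinct points of the sphere can be written as $a=\bar a-\rho u$ and $b=\bar a+\rho u$, where $\|u\|=1$, $\bar a\perp u$ and $\rho>0$. We associate with them the polynomials

$$\tau=u^Td,\qquad z=d-\bar a-\tau u,\qquad q=\rho^2-\tau^2.$$

Then $z\perp u$, and $\Delta^2=\|\bar a\|^2+\rho^2$ gives $w=q-(2\bar a+z)^Tz$. The constant term of $2\bar a+z$ is $O(\Delta)$. By the first inequality in the proof of Lemma 2.1,

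$$|q|_\varphi\le|w|_\varphi+C\Delta\,\varphi(\|z\|^2)^{1/2}, \tag{14}$$

where $C$ depends only on $n$.

**Lemma 3.2.** *There are $\delta,\theta>0$ with the following property. If $\|P-\bar P\|\le\delta$, $\Delta\le\delta$ and $a\ne b$ are minimizers of (6), then $\|a\|=\|b\|=\Delta$, and every feasible $\varphi$ satisfies*

$$\varphi(f)-f^{\min}\ge\theta\,\varphi(\|z\|^2+w^2). \tag{15}$$

*Proof.* It suffices to take any sequence of such instances with $(P,\Delta)\to(\bar P,0)$ and to prove the conclusion, with a fixed $\theta$, along a subsequence. We suppress the index. Alternative (i) of Lemma 3.1 is impossible at $a$ and at $b$. So both points lie on the sphere and on $\mathcal M$, with multipliers $(\lambda_a,\nu_a)$ and $(\lambda_b,\nu_b)$ tending to $(\bar\lambda,\kappa)$. We may assume $u\to\bar u$.

*Step 1: comparison of the multipliers.* Put

$$\Lambda=f-\langle\lambda_a,\Gamma\rangle-\nu_aw,\qquad\chi(s)=\Lambda(a+su).$$

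Then $\chi(0)=\chi(2\rho)$, $\chi'(0)=0$, and $\chi'''$ is uniformly bounded. Hence

$$\chi''(0)=O(\rho),\qquad u^T\nabla\Lambda(b)=\chi'(2\rho)=O(\rho^2). \tag{16}$$

By (13) at $b$,

$$\nabla\Lambda(b)=-D\Gamma(b)^*(\lambda_a-\lambda_b)+2(\nu_a-\nu_b)b. \tag{17}$$

The left side is $O(\rho)$, so nondegeneracy gives $\|\lambda_a-\lambda_b\|=O(\rho+\Delta|\nu_a-\nu_b|)$.

Next, $u^Tb=\rho$, and $\Gamma(a)=\Gamma(b)$ gives $D\Gamma(b)u=O(\rho)$. Multiplying (17) by $u^T$ and using (16), we obtain $|\nu_a-\nu_b|=O(\rho+\|\lambda_a-\lambda_b\|)$. Since $\Delta\to0$, the two estimates yield

$$\|\lambda_a-\lambda_b\|+|\nu_a-\nu_b|=O(\rho). \tag{18}$$

We also have $\bar u\in T$, and (12) and (16) give $Q(\bar u)=-2\kappa$. Since this eigenvalue is simple, $\frac12Q+\kappa\|\cdot\|^2$ is positive definite on $T\cap\bar u^\perp$. Choose $c$ by (F) with $V=\bar u^\perp$ and $\nu=\kappa$.

*Step 2: interpolation of the multipliers.* Put $F_a=E(a)\tilde Y_a^{1/2}$ and $F_b=E(b)\tilde Y_b^{1/2}$. They have a common limit $\bar F$, with $\bar F\bar F^T=\bar Y$. The square root is Lipschitz near a positive definite matrix, so $F_a-F_b=O(\rho)$. With $\omega_a=(1-\tau/\rho)/2$ and $\omega_b=(1+\tau/\rho)/2$, define

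$$\begin{aligned}
F(d)&=\omega_aF_a+\omega_bF_b-N(z)\bar F,\\
\mu(d)&=\omega_a\mu_a+\omega_b\mu_b-cD\bar h(0)z,\\
\nu(d)&=\omega_a\nu_a+\omega_b\nu_b.
\end{aligned}$$

By (18), these affine maps have bounded coefficients. So does

$$R=f-f^{\min}-\mu(d)^Th-\operatorname{tr}(F^TGF)-\nu(d)w,$$

which has degree at most $2t$. As in Lemma 2.2, $R$ and $\nabla R$ vanish at both $a$ and $b$. Therefore $q^2$ divides $R(\bar a+\tau u)$ and $q$ divides $\nabla R(\bar a+\tau u)$, as polynomials in $\tau$. Taylor's formula in $z$ gives

$$R=B_0(\tau)q^2+qB_1(\tau)^Tz+z^TA(d)z,\qquad A(d)=\int_0^1(1-s)\nabla^2R(\bar a+\tau u+sz)\,ds.$$

The degrees of $B_0$, $B_1$ and $A$ are at most $2t-4$, $2t-3$ and $2t-2$. Their coefficients are bounded, because $-q$ is monic with bounded coefficients.

Along a subsequence, $R$ converges to a polynomial that equals $\bar R_c+\kappa\|d\|^2$ on $\bar u^\perp$. By the choice of $c$, there is $\theta>0$ such that, eventually, $e^TA(0)e\ge4\theta\|e\|^2$ for all $e\perp u$. Write $Z=\varphi(\|z\|^2)^{1/2}$. Using (8), Young's inequality and (14) in turn, we get

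$$\begin{aligned}
\varphi(R)&\ge3\theta Z^2-C_1Z|q|_\varphi-C_1|q|_\varphi^2\\
&\ge2\theta Z^2-C_2|q|_\varphi^2\ \ge\ \theta Z^2-2C_2\varphi(w^2),
\end{aligned} \tag{19}$$

with constants independent of $\varphi$ and of the index.

*Step 3: the contribution of the ball.* The identity $\Delta^2w=w^2+\|d\|^2w$ gives

$$\varphi(w^2)\le\Delta^2\varphi(w),\qquad\varphi(\tau^2w)\le\varphi(\|d\|^2w)\le\Delta^2\varphi(w).$$

The Cauchy–Schwarz inequality for the form $(g,g')\mapsto\varphi(wgg')$ then gives $|\varphi(\tau w)|\le\Delta\varphi(w)$. The constant term of $\nu(d)$ tends to $\kappa$, and its coefficient of $\tau$ is bounded. Hence, eventually,

$$\varphi(\nu(d)w)\ge\frac\kappa2\varphi(w)\ge\frac{\kappa}{2\Delta^2}\varphi(w^2).$$

Now $\varphi(f)-f^{\min}\ge\varphi(R)+\varphi(\nu(d)w)$. Together with (19) and $\Delta\to0$, this proves (15). $\square$

We can now prove the main result. The degenerate case is reduced to Lemma 3.2 by a fixed-point argument of the kind used for Chebyshev sets ([14]).

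**Theorem 3.3.** *Suppose that the model $\bar P$ satisfies Assumption A at the origin. Then there is $\delta>0$ such that (7) is exact whenever $\|P-\bar P\|\le\delta$, $0<\Delta\le\delta$ and (6) is feasible.*

*Proof.* Otherwise there are feasible instances $(P_j,\Delta_j)\to(\bar P,0)$, none of which has an exact relaxation. Let $a_j$ be minimizers. Under A1, normalize the multipliers in (9) and pass to a subsequence along which they converge, allowing $\nu_j\to\infty$. Lemma 2.2 gives a contradiction.

Under A2, alternative (ii) of Lemma 3.1 holds along a subsequence. Since $s_j\to0$, the models with the objectives $\hat f_j=f_j-s_j\|d-a_j\|^2$ still converge to $\bar P$. Fix $j$ so large that Lemma 3.2 applies to this modified instance and to all small perturbations of its objective, and drop the index. By the definition of $s$, the point $a$ minimizes $\hat f$ on $\mathcal F$, with value $f^{\min}$. It does not minimize $\hat f-\varepsilon\|d-a\|^2$ for any $\varepsilon>0$.

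We claim that, for every $\varepsilon>0$, there is $y$ with $\|y\|\le\Delta$ such that $\hat f-\varepsilon\|d-y\|^2$ has two distinct minimizers on $\mathcal F$. If not, the unique minimizer depends continuously on $y$, by compactness of $\mathcal F$. It defines a map of the ball into itself, which has a fixed point $y\in\mathcal F$ by Brouwer's theorem. Thus

$$\hat f(d)\ge\hat f(y)+\varepsilon\|d-y\|^2\quad\text{for all }d\in\mathcal F.$$

Taking $d=a$ gives $y=a$, which contradicts the previous paragraph. The claim follows.

Apply Lemma 3.2 to these perturbed objectives, and let $\varepsilon\to0$ along a sequence for which the corresponding $\bar a,u,\rho$ converge. In the limit, $\bar a\pm\rho u$ are minimizers of $\hat f$ on $\mathcal F$ that lie on the sphere. The value $\rho=0$ is now allowed, and (14) remains valid. The feasible set of (7) does not depend on the objective, so (15) passes to the limit:

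$$\varphi(f)-f^{\min}\ge s\,\varphi(\|d-a\|^2)+\theta\,\varphi(\|z\|^2+w^2)$$

for all feasible $\varphi$. Hence the value of (7) is $f^{\min}$.

Let $\varphi$ be a solution. If $s>0$, it is evaluation at $a$. If $s=0$, then $\bar a\pm\rho u$ minimize $f$, and $\varphi(\|z\|^2)=\varphi(w^2)=0$. By (14), $\varphi(\tau^2)=\rho^2$, and so $|\varphi(\tau)|\le\rho$. Thus $\varphi$ agrees on $1,\tau,\tau^2$ with a probability measure on $\{\bar a\pm\rho u\}$. Both vanish on the products of a component of $z$ with an affine function, so they agree on all polynomials of degree at most two. Therefore (7) is exact, a contradiction. $\square$

**Corollary 3.4.** *Suppose that Assumption A holds at every point of a compact set $X\subset\Omega$. Then there is $\delta>0$ such that the relaxation for the Taylor model $P^x$ is exact whenever $\operatorname{dist}(x,X)\le\delta$, $0<\Delta\le\delta$ and the subproblem is feasible.*

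*Proof.* A sequence of exceptions with $\delta\to0$ would have a subsequence with $x_j\to\bar x\in X$. Then $P^{x_j}\to P^{\bar x}$, contrary to Theorem 3.3. $\square$

For polynomial data of degree at most $p$, the Taylor model is the problem itself. Under the assumption of the corollary, one SDP of order $t$ then solves (1) exactly on any sufficiently small ball that meets $X$.

## 4. Genericity and necessity of the assumptions

The classical regularity conditions are generic ([7, 23]). The following argument also gives the simplicity required in A2.

**Theorem 4.1.** *For almost every $(y,V)\in\mathcal R^l\times\mathcal S^m$, the following holds for almost every $(b,B)\in\mathcal R^n\times\mathcal S^n$. Every feasible point of the problem with data*

$$\big(f+b^Tx+\tfrac12x^TBx,\ h+y,\ G+V\big)$$

*is nondegenerate and satisfies Assumption A.*

*Proof.* Nondegeneracy means that the constraint map is transversal to $\{0\}\times\{X\in\mathcal S^m\mid\operatorname{rank}X=r\}$, where $r$ is the rank at the point ([23]). By the parametric transversality theorem, it holds at all feasible points for almost every $(y,V)$. Fix such a pair. The feasible set is covered by countably many manifolds $\mathcal M=\{\Gamma=0\}$, defined locally as in Section 3, on which $D\Gamma$ is onto.

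For one of them, let $\tilde L=f-\langle\lambda,\Gamma\rangle$. For $x\in\mathcal M$, arbitrary $\lambda=(\mu,\tilde Y)$ and $H\in\mathcal S^n$, define $\Psi(x,\lambda,H)=(b,B)$ by

$$B=H-\nabla^2_{xx}\tilde L(x,\lambda),\qquad b=-\nabla_x\tilde L(x,\lambda)-Bx.$$

This is a smooth map between manifolds of equal dimension. Call $(x,\lambda,H)$ exceptional if $\tilde Y$ is singular, or if the form defined by $H$ on $\operatorname{Ker}D\Gamma(x)$ has a zero or multiple eigenvalue. By Fubini's theorem the exceptional triples form a null set, and hence so do their images.

Let $(b,B)$ avoid these countably many null sets. A KKT point of the perturbed problem, with its reduced multiplier and the Hessian of its reduced Lagrangian, is a preimage of $(b,B)$. It is therefore not exceptional. By (12), strict complementarity holds and $Q$ has simple nonzero eigenvalues on $T$, which gives A1 or A2. At every other feasible point there is no Fritz John multiplier, and A1 holds. $\square$

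These perturbations preserve the class of quadratic data, so the theorem applies within the class of quadratic problems with bilinear matrix inequalities.

By a *higher-order relaxation* we mean (7) with a larger $t$ and with any larger finite bounds on the degrees of $\mu$ and $v$.

**Theorem 4.2.** *Let the origin be a nondegenerate KKT point of the model $\bar P$ that satisfies the SOSC. Then the conclusion of Theorem 3.3 holds if and only if the strong SOSC holds. If the strong SOSC fails, there are models arbitrarily close to $\bar P$ for which, for all small $\Delta$, the values of (7) and of every higher-order relaxation are less than $f^{\min}$.*

*Proof.* The strong SOSC gives A1, so it is sufficient. Suppose that $Q(e)\le0$ for some nonzero $e\in T$. Subtract a small positive multiple of $\|d\|^2$ from the objective, and call the new model $(f,h,G)$. The SOSC persists, so $f^{\min}=f(0)$ for all small $\Delta$. For the new model, $Q(e)<0$. Fix such a $\Delta$ and the order of the relaxation.

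Choose the basis so that $G(0)=\operatorname{Diag}(G_{11},0,0)$ and $Y=\operatorname{Diag}(0,0,Y_{\gamma\gamma})$, with $G_{11}\succ0$ and $Y_{\gamma\gamma}\succ0$. Call the last two index sets $\beta$ and $\gamma$. By nondegeneracy,

$$\mathcal N=\{d\mid h(d)=0,\ S_{\beta\gamma}(d)=0,\ S_{\gamma\gamma}(d)=0\}$$

is an analytic manifold near $0$ with tangent space $T$. It has an analytic parametrization $\psi(\xi)$, where $\xi=(X,y)$ ranges over a small open ball $U$ about $0$, such that

$$\psi(0)=0,\qquad S_{\beta\beta}(\psi(X,y))=X,\qquad\|\psi\|<\Delta.$$

Let $e=D\psi(0)\xi_0$. Since $f=\tilde L$ on $\mathcal N$, equation (12) gives

$$f(\psi(\xi))=f(0)+\tfrac12Q(D\psi(0)\xi)+O(\|\xi\|^3). \tag{20}$$

Take a closed ball $U'\subset U\cap\{X\succ0\}$ of positive radius. Put $\xi_\varepsilon=(\varepsilon^{3/2}I,0)$ and

$$\varphi_\varepsilon(g)=g(\psi(\varepsilon\xi_0))+C_0\varepsilon^{-1/2}g(\psi(\xi_\varepsilon))+\varepsilon^{5/2}\int_{U'}g(\psi(\xi))\,d\xi,$$

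where $C_0>0$ will be chosen below. This is a positive measure on $\{h=0,\ w\ge0\}$. Apart from normalization, only the matrix constraint has to be checked.

On $\mathcal N$ we have $v^TGv\ge v_\beta^TXv_\beta$. As $v$ ranges over the polynomial vectors of the allowed degree, the maps $\zeta=v_\beta\circ\psi$ form a finite-dimensional space of analytic maps on $U$. On this space, $\|\zeta\|_*^2=\int_{U'}\zeta^TX\zeta\,d\xi$ defines a norm. By equivalence of norms, $\|\zeta(\varepsilon\xi_0)-\zeta(\xi_\varepsilon)\|=O(\varepsilon)\|\zeta\|_*$. Hence, with $C$ independent of $v$, $\varepsilon$ and $C_0$,

$$\varphi_\varepsilon(v^TGv)\ge-C\varepsilon\big(\|\zeta(\xi_\varepsilon)\|^2+\varepsilon^2\|\zeta\|_*^2\big)+C_0\varepsilon\|\zeta(\xi_\varepsilon)\|^2+\varepsilon^{5/2}\|\zeta\|_*^2.$$

This is nonnegative for $C_0=C$ and small $\varepsilon$. On the other hand, (20) gives

$$\varphi_\varepsilon(f-f(0))=\tfrac12\varepsilon^2Q(e)+O(\varepsilon^{5/2})<0.$$

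So $\varphi_\varepsilon/\varphi_\varepsilon(1)$ is feasible and has value less than $f^{\min}$. $\square$

**Example 4.3.** Simplicity cannot be omitted from A2. Let $n=4$ and $p=6$, impose no constraint except the ball, and take

$$f=M-\|d\|^2,\qquad M=d_1^4d_2^2+d_1^2d_2^4+d_3^6-3d_1^2d_2^2d_3^2.$$

The Motzkin form $M$ is nonnegative but is not a sum of squares. Here $f^{\min}=-\Delta^2$, and every part of A2 except simplicity holds at the origin.

The cone of polynomials $\sigma_0+\sigma_1w$, with sums of squares $\sigma_i$ of bounded degree, is closed because the ball has an interior ([16], Section 4.1). By separation, exactness at any order would give $M+w=\sigma_0+\sigma_1w$. Restrict this identity to the sphere near $(0,0,0,\Delta)$, with coordinates $d_1,d_2,d_3$. It expresses $M$ as a sum of squares of analytic functions. Their terms of lowest degree express $M$ as a sum of squares of cubic forms, which is impossible.

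## 5. Superlinear convergence with convex subproblems

We use two published results.

**(S)** ([24], Theorem 4.1.) Let $x^*$ be a nondegenerate KKT point satisfying the strong SOSC, and let $[\cdot]_+$ be the projection onto the positive semidefinite cone. Then

$$\Phi(x,\mu,Y)=\big(\nabla_xL(x,\mu,Y),\ h(x),\ G(x)-[G(x)-Y]_+\big)$$

is a locally Lipschitz homeomorphism near $(x^*,\mu^*,Y^*)$, with a Lipschitz inverse. In particular, the distance to this triple is locally $O(\|\Phi\|)$.

**(R)** ([3], Theorem 2.87.) Suppose that Robinson's constraint qualification holds at a feasible point of a smoothly parametrized constraint system. Then, for nearby points and parameters, the distance to the feasible set is at most a fixed multiple of the constraint violation.

We first recover the quadratic rate of the exact-Hessian method ([27]) with convex subproblems.

**Theorem 5.1.** *Let $x^*$ be a nondegenerate KKT point satisfying the strong SOSC, and fix a sufficiently small $\Delta>0$. Let $(x_k,\mu_k,Y_k)$ be sufficiently close to $(x^*,\mu^*,Y^*)$, and let $W_k=\nabla_{xx}^2L(x_k,\mu_k,Y_k)$. Then the relaxation (7) of (2), with $t=2$, is exact and yields a local minimizer $d_k$ of (2). If $x_{k+1}=x_k+d_k$ and $(\mu_{k+1},Y_{k+1})$ is the multiplier of $d_k$, the resulting iteration converges Q-quadratically to $(x^*,\mu^*,Y^*)$.*

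*Proof.* At the solution, the model (2) has the same multiplier, the same $Q$ and the same $T$ as (1). It satisfies A1, and the origin is its only minimizer in a small ball.

Let $\epsilon_k$ be the distance of the $k$th triple from the solution. By (R), the subproblems have feasible points tending to $0$ as $\epsilon_k\to0$. Theorem 3.3 therefore applies, and $d_k\to0$ by compactness. In particular, the ball is inactive. By nondegeneracy the multipliers converge as well, so $\epsilon_{k+1}\to0$ as $\epsilon_k\to0$.

The KKT conditions of (2) and Taylor's formula give $\Phi(x_{k+1},\mu_{k+1},Y_{k+1})=O((\epsilon_k+\epsilon_{k+1})^2)$. By (S), $\epsilon_{k+1}=O(\epsilon_k^2)$. $\square$

Exactness near saddle points leads to a global method.

**Algorithm 5.1.** Convex SSDP Algorithm.

Initialization. Choose $p\ge2$, $x_0\in\Omega$ and $\Delta\in(0,1]$. Set $k:=0$.

Step 1. Solve (7) for the model $P^{x_k}$, and read off $d_k$ as in Section 2.

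Step 2. Check that Step 1 has produced a feasible point of (6) that attains the value of (7), that $f(x_k+d_k)\le f(x_0)+1$, and that $\|d_k\|\le2^{\Delta^{-3}-k}$. If a check fails, restart: set $\Delta:=\Delta/2$, $k:=0$, and go to Step 1.

Step 3. Stop if $d_k=0$.

Step 4. Put $x_{k+1}=x_k+d_k$, increase $k$ by one, and return to Step 1.

Step 2 serves only to find a suitable radius. Every step that passes it is a global minimizer of the subproblem.

**Assumption B**

**B1** The set $\Omega_0=\{x\in\Omega\mid f(x)\le f(x_0)+1\}$ is compact.

**B2** Every point of $\Omega_0$ is nondegenerate and satisfies Assumption A.

Condition B2 is generic by Theorem 4.1. Let $X^*$ be the set of KKT points in $\Omega_0$ that satisfy the strong SOSC.

**Lemma 5.2.** *Suppose that Assumption B holds. Let $y_j\to\bar x\in\Omega_0$, where $y_j$ is a local minimizer of a problem with smooth data $(f_j,h_j,G_j)$. Suppose that the derivatives of orders $0,1,2$ of these data at $y_j$ converge to those of $(f,h,G)$ at $\bar x$. Then $\bar x\in X^*$ and*

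$$\|y_j-\bar x\|=O(\eta_j),$$

*where $\eta_j$ is the norm of the values and first derivatives of $(f_j-f,h_j-h,G_j-G)$ at $y_j$.*

*Proof.* Limits of normalized Fritz John multipliers at $y_j$ are Fritz John multipliers at $\bar x$. By nondegeneracy, $\bar x$ is a KKT point, and for large $j$ the points $y_j$ have KKT multipliers $(\mu_j,Y_j)$ converging to that of $\bar x$.

Suppose that A2 holds at $\bar x$. The rank argument of Lemma 3.1 gives $\Gamma_j(y_j)=0$, so $y_j$ is a local minimizer of $f_j$ on the manifold $\{\Gamma_j=0\}$. Passing to the limit in the second-order necessary condition and using (12), we get $Q\ge0$ on $T$, contrary to A2. Hence A1 holds, and $\bar x\in X^*$. Finally, $\Phi(y_j,\mu_j,Y_j)=O(\eta_j)$, and (S) gives the estimate. $\square$

With unperturbed data, the lemma shows that $X^*$ is nonempty and finite. Applied to Taylor models, it gives constants $C,\delta>0$ such that

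$$\|x+d-x^*\|\le C\|d\|^p \tag{21}$$

whenever $x^*\in X^*$, $\|x-x^*\|+\|d\|\le\delta$, and $d$ is a local minimizer of $P^x$ without the ball. For polynomial data of degree at most $p$ we have $\eta_j=0$, so (21) holds with $C=0$.

**Lemma 5.3.** *Suppose that Assumption B holds. There is $c_0>0$ such that, for all small $\Delta$ and all $x\in\Omega_0$ with $\operatorname{dist}(x,X^*)\ge\Delta/4$, some $y\in\Omega$ satisfies*

$$\|y-x\|\le\Delta/2,\qquad f(y)\le f(x)-c_0\Delta^2.$$

*Proof.* Otherwise there are $\Delta_j\to0$ and $x_j\to\bar x$ in $\Omega_0$, with $\operatorname{dist}(x_j,X^*)\ge\Delta_j/4$, such that $f\ge f(x_j)-j^{-3}\Delta_j^2$ on $\{y\in\Omega\mid\|y-x_j\|\le\Delta_j/2\}$. Let $y_j$ minimize $f_j=f+j^{-1}\|\cdot-x_j\|^2$ on this set. Then $\|y_j-x_j\|\le\Delta_j/j$, so $y_j$ is a local minimizer of $f_j$ on $\Omega$ for $j\ge3$.

Lemma 5.2 applies with $\eta_j=o(\Delta_j)$. It gives $\bar x\in X^*$ and $\|x_j-\bar x\|=o(\Delta_j)$, a contradiction. $\square$

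**Theorem 5.4.** *Suppose that Assumption B holds. Then Algorithm 5.1 restarts only finitely often. Its final run stops at, or converges to, a strict local minimizer $x^*$ satisfying the strong SOSC, and*

$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^p).$$

*If $f,h,G$ are polynomials of degree at most $p$, the algorithm stops at $x^*$ after finitely many steps.*

*Proof.* We first show that no restart occurs when $\Delta$ is small. The constants in this part are independent of $\Delta$ and $k$. Let $\Omega^x$ be the set of points $y$ such that $y-x$ satisfies the constraints of $P^x$, without the ball. By (R), Taylor's formula and B1, there is $C_1$ such that

$$y\in\Omega\ \Rightarrow\ \operatorname{dist}(y,\Omega^x)\le C_1\Delta^3,\qquad y\in\Omega^x\ \Rightarrow\ \operatorname{dist}(y,\Omega)\le C_1\Delta^3, \tag{22}$$

whenever $\Delta$ is small, $\operatorname{dist}(x,\Omega_0)\le\Delta$ and $\|y-x\|\le\Delta$.

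Suppose that $\operatorname{dist}(x_k,\Omega_0)\le\Delta$, and let $y\in\Omega$ satisfy $\|y-x_k\|\le3\Delta/4$. By (22), the subproblem has a feasible step within $C_1\Delta^3$ of $y-x_k$. By Corollary 3.4, Step 1 returns a minimizer. Therefore

$$f(x_{k+1})\le f(y)+O(\Delta^3),\qquad\operatorname{dist}(x_{k+1},\Omega)\le C_1\Delta^3. \tag{23}$$

We claim that, up to and including the first index $k_0$ with $\operatorname{dist}(x_{k_0},X^*)\le\Delta/2$,

$$\operatorname{dist}(x_k,\Omega_0)\le C_1\Delta^3,\qquad f(x_k)\le f(x_0)-\tfrac12kc_0\Delta^2. \tag{24}$$

This holds for $k=0$. Suppose that it holds for some $k<k_0$. Apply Lemma 5.3 at a point of $\Omega_0$ nearest to $x_k$, and use the resulting $y$ in (23). This gives $f(x_{k+1})\le f(x_k)-\frac12c_0\Delta^2$. A point of $\Omega$ nearest to $x_{k+1}$ has objective value at most $f(x_0)+O(\Delta^3)$, so it lies in $\Omega_0$. This proves (24).

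Since $f$ is bounded near $\Omega_0$, it follows that $k_0=O(\Delta^{-2})$. In particular $k_0\le\Delta^{-3}$, and all checks in Step 2 are passed for $k<k_0$.

Now suppose that $e_k:=\|x_k-x^*\|\le\Delta/2$ for some $x^*\in X^*$. Use (23) with $y=x^*$, and apply quadratic growth at a feasible point nearest to $x_{k+1}$. This gives $e_{k+1}=O(\Delta^{3/2})$. Hence $\|d_k\|<\Delta$, and (21) yields

$$e_{k+1}\le C\Delta^{p-1}(e_k+e_{k+1}).$$

So $e_{k+1}\le e_k/2$. By induction, for all $k\ge k_0$,

$$\|d_k\|\le\Delta2^{k_0-k},\qquad f(x_{k+1})\le f(x_{k_0})+O(\Delta)\le f(x_0)+1.$$

Thus no restart occurs for small $\Delta$, and the number of restarts is finite.

Finally, consider the last run, whatever its radius. If it stops, extend it by zero steps. Step 2 makes $\sum\|d_k\|$ finite, so $x_k$ converges to some $x^*$. This point is feasible because $x_{k+1}\in\Omega^{x_k}$, and it lies in $\Omega_0$ by Step 2. For large $k$ the ball is inactive, so Lemma 5.2 gives $x^*\in X^*$. By (21), $e_{k+1}\le C(e_k+e_{k+1})^p$, and hence $e_{k+1}=O(e_k^p)$. For polynomial data of degree at most $p$ we have $C=0$. Then $x_k=x^*$ for all large $k$, and the algorithm stops. $\square$

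## 6. Conclusions

The loss of superlinear convergence found in [6] can be avoided while solving only convex subproblems. The congruence behind the reduced method of [10], once linearized, is an admissible multiplier in a moment relaxation of fixed order. The relaxation therefore accounts for the $\sigma$-term without knowing the rank at the solution. Under generic assumptions, it is exact for all feasible subproblems of small radius near a compact feasible set, including those near saddle points. With a feasible starting point and a compact level set, this gives convergence to a strict local minimizer with any prescribed order, and finite termination for bilinear matrix inequalities.

The analysis assumes that each linear SDP is solved exactly, and these SDPs are larger than (2). Estimates of the admissible radius, and smaller relaxations with the same exactness property, are left open.
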